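\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{Multiscale RSA: Nearly Dimension-Free Byzantine Robustness\\ from a Single Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

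\begin{abstract}
In this paper, we ask how much robustness to Byzantine workers can be obtained by adding a convex regularizer to a distributed learning problem. The $\ell_p$ penalties of Byzantine-robust stochastic aggregation (RSA) and their known relatives leave an error that grows like $\sqrt d$ in the dimension $d$. We construct one explicit norm, independent of the data and of the number of Byzantine workers, that lowers this factor to $\log d$. Let a fraction $\ep$ of the workers be Byzantine, with $\ep$ bounded away from $1/2$. Let the regular costs be $\mu$-strongly convex, and let their gradients at the optimum have covariance at most $\sigma^2I$ and length at most $\sigma\sqrt d$. We prove that: i) the regularized solution has error $O(\sigma\sqrt\ep\log d/\mu)$, within a logarithm of the limit for all methods, and a stochastic subgradient algorithm reaches this error under arbitrary time-varying attacks; ii) for fixed $\ep$, every separable even convex penalty loses a factor $\sqrt d$, and every convex regularizer that treats the workers alike loses a factor $\sqrt{\log d/\log\log d}$; iii) if the error is instead measured in mean square over all regular local models, the best convex regularizer has error of exact order $\sigma\sqrt\ep\,d^{1/4}/\mu$.
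\end{abstract}

\section{Introduction}
In federated learning, many devices train a common model while their data stay in place. The data differ from device to device, and some devices may be faulty or hostile. Such Byzantine workers are hard to tell apart from regular workers that merely hold unusual data.

RSA \cite{rsa} deals with them without trying to identify them. Each worker keeps its own model, and a norm penalty ties these models to that of the master. The resulting problem is convex. It returns the exact optimum when nobody attacks, it does not use the number of attackers, and it constrains the heterogeneity of the data only at the optimum. Its weakness is the dimension. When the regular gradients have variance $\sigma^2$ in each of $d$ directions, a Byzantine fraction $\ep$ causes an error proportional to $\sigma\ep\sqrt d$, whereas the information-theoretic limit is $\sigma\sqrt\ep$. The same loss was recently proved for several other families of regularizers \cite{tian}, which suggests that regularization is the wrong tool in high dimension.

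This paper takes up the question of choosing the penalty, raised for $\ell_p$ norms in \cite[Remark 2]{rsa}, over \emph{all} convex regularizers. The factor $\sqrt d$ turns out to be avoidable. A suitable norm replaces it by $\log d$ and keeps the four properties above, while some power of $\log d$ must remain.

\subsection{Related work}
The penalty of RSA has been combined with ADMM \cite{lin} and carried over to decentralized networks \cite{peng}. Duan and Wang \cite{duan} analyze its $\ell_2$ version for multi-task learning with outlier tasks. Closest to our question, Tian, Li and Avella Medina \cite{tian} prove contamination errors of order $\ep\sqrt d$ in a Gaussian location model for several families of shared-center, matrix and decomposition-based regularizers. We do not know of an earlier convex regularizer with polylogarithmic dependence on $d$, or of a lower bound on Byzantine error that rests only on convexity and symmetry. Barriers for general convex penalties are known in the different setting of high-dimensional regression \cite{celentano}.

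Gradient aggregation is the main alternative. The error floor $\sigma\sqrt\ep$ and matching algorithms appear in \cite{karimireddy,shi}, where $\sigma^2$ bounds the total variance rather than the variance per direction. Spectral filtering \cite{dkklms} removes the dimension altogether \cite{sever,data,gao}, provided that the gradient covariance is bounded throughout the domain. If heterogeneity is bounded only at the optimum, the analysis in \cite{allouah} requires $\ep$ to be below the order of the inverse condition number. Robust means can also be computed by convex programs whose coefficients depend nonlinearly on the data \cite{kss,depersin}. These programs are not convex penalties on the local models.

Our construction borrows two ideas. A single level of our norm is the infimal convolution of the nuclear and group norms, known from outlier pursuit \cite{xu} and robust multi-task learning \cite{czy}. The passage from one level to the next imitates the recursive dimension reduction of \cite{lrv,bateni}, but here the recursion takes place only in the proof. Per-sample models with a trace penalty appear in \cite{csv}, inside a loop that removes outliers.

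\subsection{Our contributions}
We obtain three results.

c1) We construct a norm for which the regularized problem has nearly optimal error, for any Byzantine minority. Heterogeneity is bounded at the optimum only, and no smoothness constant enters (Theorem \ref{thm:main}). A version holds without strong convexity (Theorem \ref{thm:convex}).

c2) We give a stochastic model aggregation algorithm that attains this error when the Byzantine messages change arbitrarily over time (Theorem \ref{thm:alg}).

c3) We prove that the dependence on $d$ cannot be removed by any symmetric convex regularizer (Theorem \ref{thm:lower}). We also find the exact order of the best error over all local models, which is the criterion used in \cite{rsa} (Theorem \ref{thm:all}).

\section{RSA with Separable Penalties}
There are a master and $m$ workers. The set $\B$ of Byzantine workers has size $q=\ep m$, and $\R$ is the set of the other $r=m-q$ workers. Worker $i\in\R$ has a convex differentiable cost $f_i(x)=\E[F(x,\xi_i)]$, which includes any ordinary regularization term. The target is
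\begin{equation}
x^*=\arg\min_{x\in\Rb^d}\sum_{i\in\R}f_i(x).
\end{equation}
Vectors carry the Euclidean norm. A matrix $X\in\Rb^{m\times d}$ has rows $x_i^\top$, spectral norm $\|X\|_\op$ and nuclear norm $\|X\|_*$.

Suppose for now that each $j\in\B$ reports a fixed model $z_j$. Given a convex penalty $P$, the regular workers and the master solve
\begin{equation}\label{eq:prob}
\min_{x_0,\,(x_i)_{i\in\R}}\ \sum_{i\in\R}f_i(x_i)+P(X-\one x_0^\top),\qquad x_j=z_j\ \ (j\in\B).
\end{equation}
RSA uses $P(Y)=\la\sum_i\|y_i\|_p$. At a solution $(\hat X,\hat x_0)$ there is a matrix $G$ with
\begin{equation}\label{eq:kkt}
G\in\partial P(\hat X-\one\hat x_0^\top),\qquad \sum_{i=1}^mg_i=0,\qquad g_i=-\nabla f_i(\hat x_i)\ \ (i\in\R).
\end{equation}
We call $g_i$ the \emph{force} on worker $i$. Holding a regular worker at $x^*$ takes the force $h_i=-\nabla f_i(x^*)$. We describe heterogeneity by two numbers $0<\sigma\le\zeta$ such that
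\begin{equation}\label{eq:het}
\frac1m\sum_{i\in\R}h_ih_i^\top\preceq\sigma^2I,\qquad \max_{i\in\R}\|h_i\|\le\zeta .
\end{equation}
Gradients spread over all directions have $\zeta\approx\sigma\sqrt d$, and $\zeta=\sigma\sqrt m$ is always valid.

\medskip\noindent\textbf{Separable penalties are vulnerable in high dimension.}
The penalty must be able to supply forces of length $\zeta$. If it is a sum over workers, then every Byzantine worker can draw a force of this length, and all of them can point the same way. The total is $q\zeta$, although any $q$ of the regular forces add up to at most $\sigma\sqrt{qm}$. A cap on $\|G\|_\op$ would forbid this alignment. However, the cap is shared. The attackers can use it up in many directions and leave nothing there for the regular workers.

\section{Multiscale RSA for Robust Distributed Learning}
Our remedy is to provide several spectral caps, each reserved for forces of a different length. Fix $\gamma\in(0,1)$ with $q\le(1-\gamma)m/2$. Nothing else about $q$ is used.

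\subsection{The multiscale norm}
Set
\begin{equation}\label{eq:par}
L=\lceil\log_2(\zeta/\sigma)\rceil+1,\qquad \rho_l=2^l\sigma,\qquad \Lambda=\frac{4\sigma}{\sqrt\gamma},\qquad \la=\frac{5L\Lambda}{\gamma},
\end{equation}
so that $2\zeta\le\rho_L\le4\zeta$. Let $\K$ be the set of all sums $G=S^0+S^1+\dots+S^L$ of $m\times d$ matrices with
\begin{equation}\label{eq:K}
\|s_i^0\|\le\la\ \ \text{and}\ \ \sum_{l=1}^L\frac{\|s_i^l\|^2}{\rho_l^2}\le1\ \ \text{for all }i,
\qquad \|S^l\|_\op\le\Lambda\sqrt m\ \ \text{for }1\le l\le L.
\end{equation}
This is a symmetric convex body. From now on, $P$ is the norm $P(Y)=\max_{G\in\K}\ip GY$. The support function of an intersection is an infimal convolution, so
\begin{equation}\label{eq:norm}
P(Y)=\la\sum_{i=1}^m\|y_i\|+\min_{N^1,\dots,N^L}\Big\{\Lambda\sqrt m\sum_{l=1}^L\|N^l\|_*+\sum_{i=1}^m\Big(\sum_{l=1}^L\rho_l^2\|y_i-n_i^l\|^2\Big)^{1/2}\Big\}.
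\end{equation}
The first term is the penalty of $\ell_2$-norm RSA, with a weight of order $\sigma L$ in place of $\zeta$. The proofs use only that $\partial P(Y)$ is the set of maximizers of $\ip GY$ over $\K$.

\medskip\noindent\textbf{The multiscale norm is robust to Byzantine attacks.}
At each level $l\ge1$, the spectral cap limits the total Byzantine force to $\Lambda\sqrt{qm}$. The attackers can still use up this cap, but only in about $\ep\rho_l^2/\Lambda^2$ directions, because their rows are no longer than $\rho_l$. The component of a typical regular force in so few directions is much shorter than $\rho_{l-1}$, so level $l-1$ can carry it. The atypical regular workers have to be counted among the attackers, which blocks further directions. The next proposition shows that this cascade stays small.

\begin{proposition}\label{prop}
Let $G\in\K$, and let $(h_i)_{i\in\R}$ be any vectors satisfying \eqref{eq:het}. There are weights $w\in[0,1]^m$, equal to $1$ on $\B$, with
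\[
W:=\sum_{i=1}^mw_i\le\frac{q}{1-\gamma/2},
\]
such that the following holds. For all vectors $y_i$ with $\|y_i\|\le\la-\sigma$, the matrix with rows $g_j$ for $j\in\B$ and $w_ig_i+(1-w_i)(h_i+y_i)$ for $i\in\R$ belongs to $\K$.
\end{proposition}

The weights are never computed. All proofs are given in the supplementary document.

\subsection{Extension to time-varying attacks}
Byzantine workers need not repeat the same report. To reduce a changing attack to a fixed one, the master monitors one number per worker. Let $u_i^k$ be the model that it uses for worker $i$ at time $k$, and let $g_i^k$ be the force that it assigns. A bar denotes the average over times $1,\dots,k$. The monitored number is the covariance
\begin{equation}\label{eq:cov}
C_i^k=\sum_{t=1}^k\ip{g_i^t}{u_i^t-\bar u_i^k}
=C_i^{k-1}+\frac{k-1}{k}\ip{g_i^k-\bar g_i^{k-1}}{u_i^k-\bar u_i^{k-1}},
\end{equation}
with $C_i^0=C_i^1=0$. It stays small for a worker that runs stochastic gradient descent on a strongly convex cost. Once it exceeds a threshold $\tau$, the worker is frozen at its average model. This device resembles the passivity observers of control theory \cite{hannaford}. Algorithm \ref{alg} gives the method, where $\Pi_\X$ is the projection onto a known closed convex set $\X$ containing $x^*$.

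\begin{algorithm}[t]
\caption{Multiscale RSA}\label{alg}
\centerline{\textbf{Master:}}
\begin{algorithmic}[1]
\STATE Input: $\sigma,\zeta,\gamma,\tau,T$. At time $k=1,\dots,T$:
\STATE Receive a model $z_i^k$ from each worker $i$;
\STATE Set $u_i^k=\Pi_\X(z_i^k)$ if $C_i^{k-1}\le\tau$, and $u_i^k=\bar u_i^{k-1}$ otherwise;
\STATE Find $x_0^k$ and $G^k\in\partial P(U^k-\one(x_0^k)^\top)$ with $\sum_ig_i^k=0$;
\STATE Send $g_i^k$ to worker $i$ and update \eqref{eq:cov}. After time $T$, output $\bar x_0^T$.
\end{algorithmic}
\medskip
\centerline{\textbf{Regular Worker $i$:}}
\begin{algorithmic}[1]
\STATE Input: $x_i^1\in\X$, $\mu$. At time $k=1,\dots,T$:
\STATE Send $z_i^k=x_i^k$ and receive $g_i^k$;
\STATE Set $x_i^{k+1}=\Pi_\X\big(x_i^k-\frac{2}{\mu k}(\nabla F(x_i^k,\xi_i^k)+g_i^k)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Cost]
As in RSA, a worker computes one stochastic gradient and exchanges one vector each way per round. The master's step amounts to minimizing $P(U^k-\one x^\top)$ over $x$, which is a semidefinite program of polynomial size. This is far more expensive than the sign operations of RSA. We assume that it is solved exactly.
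\end{remark}

\section{Convergence Analysis}
The analysis uses the following conditions.

\begin{assumption}[Strong convexity]\label{a1}
Each $f_i$, $i\in\R$, is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}[Heterogeneity at the optimum]\label{a2}
The vectors $h_i=-\nabla f_i(x^*)$ satisfy \eqref{eq:het}.
\end{assumption}
\begin{assumption}[Stochastic gradients]\label{a3}
Each sample $\xi_i^k$ is independent of all earlier samples and messages. For $x\in\X$, we have $\E[\nabla F(x,\xi_i^k)]=\nabla f_i(x)$ and $\|\nabla F(x,\xi_i^k)\|\le\Gamma$. Enlarging $\Gamma$ if needed, we take $\Gamma\ge\la+5\zeta$.
\end{assumption}

The letters $C$ and $c$ denote positive absolute constants. Our bounds are expressed through
\begin{equation}
\Er=\sigma\sqrt\ep\,\ln\Big(1+\frac{\sqrt\ep\,\zeta}{\sigma}\Big).
\end{equation}
The main result concerns the regularized problem itself.

\begin{theorem}\label{thm:main}
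Suppose that Assumptions \ref{a1} and \ref{a2} hold. For arbitrary reports $(z_j)_{j\in\B}$, every solution of \eqref{eq:prob} with the norm \eqref{eq:norm} satisfies
\begin{equation}
\|\hat x_0-x^*\|\le\frac{C\,\Er}{\gamma^{5/2}\mu}.
\end{equation}
Moreover, $\frac1m\sum_{i\in\R'}\|\hat x_i-x^*\|^2\le C\Er^2/(\gamma^3\mu^2)$ for a set $\R'$ that omits at most $2\gamma q$ regular workers.
\end{theorem}

For $q=0$, all models equal $x^*$, so the penalty is exact. In general $\Er\le\ep\zeta$, the order of the error of $\ell_2$-norm RSA. For $\zeta=\sigma\sqrt d$ we get $\Er=\sigma\sqrt\ep\ln(1+\sqrt{\ep d})$. When $\ep d\ge1$, no method can improve on the order $\sigma\sqrt\ep/\mu$ \cite{karimireddy}.

As an example, draw $m$ points $a_i$ from $N(\theta,I)$ with $2\le d\le m\le e^d$. Let an adversary replace any $q\le m/3$ of them, and put $f_i(x)=\frac12\|x-a_i\|^2$. With high probability, \eqref{eq:het} holds with $\sigma=O(1)$ and $\zeta=O(\sqrt d)$, and so $\|\hat x_0-\theta\|=O(\sqrt{d/m}+\sqrt\ep\log d)$. The barrier $\ep\sqrt d$ found in \cite{tian} therefore does not extend to all convex regularizers.

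Without strong convexity, the same norm gives an almost stationary point.

\begin{theorem}\label{thm:convex}
Let $(\hat X,\hat x_0)$ solve \eqref{eq:prob}, and suppose that the vectors $h_i=-\nabla f_i(\hat x_0)$ satisfy \eqref{eq:het}. Then $\hat x_i=\hat x_0$ for all but at most $\gamma q$ regular workers, and
\[
\Big\|\frac1m\sum_{i\in\R}\nabla f_i(\hat x_0)\Big\|\le C\gamma^{-3/2}\Er .
\]
\end{theorem}

For logistic regression, the hypothesis holds at every point if the features have length at most $\zeta$ and pooled second moment at most $\sigma^2I$. We turn next to the algorithm.

\begin{theorem}\label{thm:alg}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Let $\beta\in(0,1)$, $\iota=\ln(4mT/\beta)$ and $\tau=16\Gamma^2\iota^2/\mu$. Against any Byzantine strategy, with probability at least $1-\beta$ the output of Algorithm \ref{alg} satisfies
\begin{equation}
\|\bar x_0^T-x^*\|\le\frac{C\,\Er}{\gamma^{5/2}\mu}+\frac{12\Gamma\iota}{\mu\sqrt T}+\frac{8\tau}{\gamma\la T}.
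\end{equation}
\end{theorem}

Up to logarithms, the squared error thus approaches the level of Theorem \ref{thm:main} at the rate $1/T$ of stochastic gradient descent.

\begin{remark}[Selection of the parameters]
In RSA, the penalty weight must exceed the largest gradient at the optimum to ensure consensus, and the error bound grows linearly with it. Here the corresponding parameter $\zeta$ enters $\Er$ only through a logarithm, so a rough overestimate suffices. The parameter that needs care is $\sigma$.
\end{remark}

\section{Limits of Convex Regularization}
We now allow an arbitrary convex function $\Psi:\Rb^{m\times d}\to\Rb$, which may depend on $m,d,q,\mu$ and $\sigma$. The local models minimize $\sum_{i\in\R}f_i(x_i)+\Psi(X)$ subject to $x_j=z_j$ for $j\in\B$. The master's model and any other auxiliary variables have been minimized out, which preserves convexity. We call $\Psi$ \emph{symmetric} if it is invariant under permutations of the workers. We call it \emph{separable} if $\Psi(X)=\inf_{x_0}\sum_i\psi(x_i-x_0)$ for an even convex function $\psi:\Rb^d\to\Rb$.

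An \emph{instance} consists of at most $q=\ep m$ Byzantine workers with fixed reports, and of quadratic costs satisfying Assumptions \ref{a1} and \ref{a2} with $\zeta=\sigma\sqrt d$. It determines a unique solution $\hat X$. With suprema over instances, define
\[
\err_0(\Psi)=\inf_{\mathcal A}\ \sup\ \|\mathcal A(\hat X)-x^*\|,\qquad
\err_{\rm all}(\Psi)=\sup\Big(\frac1m\sum_{i\in\R}\|\hat x_i-x^*\|^2\Big)^{1/2}.
\]
Here $\mathcal A$ ranges over all maps from $\Rb^{m\times d}$ to $\Rb^d$. A lower bound on $\err_0$ therefore applies to the master's model, and also to any median or filter of the local models.

\begin{theorem}\label{thm:lower}
Let $\ep<1/2$, let $d$ be sufficiently large in terms of $\ep$, and let $q\ge8d$.
\begin{itemize}
\item[(a)] Every separable $\Psi$ has $\err_0(\Psi)\ge c\,\ep\sqrt d\,\sigma/\mu$.
\item[(b)] Every symmetric convex $\Psi$ has $\err_0(\Psi)\ge c\,\ep\sqrt{\log d/\log\log d}\ \sigma/\mu$.
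\end{itemize}
\end{theorem}

The multiscale regularizer is symmetric. For fixed $\ep$, the optimal dependence on the dimension in this class thus lies between $\sqrt{\log d/\log\log d}$ and $\log d$.

Theorem \ref{thm:main} leaves out a few regular workers. The last theorem shows that this is necessary, and determines what it costs to include them.

\begin{theorem}\label{thm:all}
Let $\ep\le1/3$, $\ep\sqrt d>216$ and $q\ge8d$. With the infimum over all convex $\Psi$, symmetric or not,
\[
c\,\sqrt\ep\,d^{1/4}\frac\sigma\mu\ \le\ \inf_\Psi\err_{\rm all}(\Psi)\ \le\ \sqrt{8\ep}\,d^{1/4}\frac\sigma\mu .
\]
\end{theorem}

\section{Conclusions}
A fixed convex regularizer can make distributed learning robust with an error that is within a factor $O(\log d)$ of optimal. The factor $\sqrt d$ is forced by separability, while convexity and symmetry force only a power of $\log d$. We have not determined this power, which lies between $1/2$ and $1$. It is also open whether symmetry can be dropped from Theorem \ref{thm:lower}(b), and whether the master's step can be made nearly as cheap as in RSA. Our results are theoretical, and we have not tested the method numerically.

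\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Document}\end{center}

\section{Proof of Proposition \ref{prop}}
Fix a decomposition $G=\sum_lS^l$ satisfying \eqref{eq:K}. Let $\Omega$ be the cube of all $w\in[0,1]^m$ that equal $1$ on $\B$.

\medskip\noindent\textbf{Step 1: splitting the regular forces.}
For $w\in\Omega$, put $D_0=0$ and
\[
D_l=\frac1{m\Lambda^2}\sum_{i=1}^mw_i\,s_i^l(s_i^l)^\top,\qquad 1\le l\le L.
\]
By \eqref{eq:K}, $0\preceq D_l\preceq I$. For $i\in\R$, define
\[
h_i^l=(I-D_l)D_{l+1}\cdots D_L\,h_i\quad(0\le l\le L),\qquad
\theta_i(w)=\sum_{l=0}^{L-1}\frac{\|h_i^l\|^2}{\rho_l^2}.
\]
The sum $\sum_{l=0}^Lh_i^l$ telescopes to $h_i$. By \eqref{eq:het}, $\sum_{i\in\R}\|Mh_i\|^2\le m\sigma^2\|M\|_F^2$ for every matrix $M$. Multiplication by a contraction does not increase the Frobenius norm, so for $l<L$,
\[
\sum_{i\in\R}\|h_i^l\|^2\le m\sigma^2\|D_{l+1}\|_F^2\le m\sigma^2\tr D_{l+1}=\frac\gamma{16}\sum_{i=1}^mw_i\|s_i^{l+1}\|^2 .
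\]
Divide by $\rho_l^2=\rho_{l+1}^2/4$, sum over $l$, and use the row constraint in \eqref{eq:K}. This gives
\begin{equation}\label{eq:load}
\sum_{i\in\R}\theta_i(w)\le\frac\gamma4\sum_{i=1}^mw_i .
\end{equation}

\noindent\textbf{Step 2: choosing the weights.}
Replacing $w_i$ by $\min\{1,2\theta_i(w)\}$ for all $i\in\R$ defines a continuous map of $\Omega$ into itself. By Brouwer's theorem it has a fixed point $w$. At this point \eqref{eq:load} gives $W-q\le\gamma W/2$, which is the claimed bound on $W$. If $w_i<1$, then $\theta_i(w)<1/2$. Since $\|h_i^L\|\le\zeta\le\rho_L/2$, such a worker has
\begin{equation}\label{eq:rowok}
\|h_i^0\|\le\sigma,\qquad\sum_{l=1}^L\frac{\|h_i^l\|^2}{\rho_l^2}\le1 .
\end{equation}

\noindent\textbf{Step 3: membership in $\K$.}
Keep $\tilde s_j^l=s_j^l$ for $j\in\B$. For $i\in\R$, put
\[
\tilde s_i^0=w_is_i^0+(1-w_i)(h_i^0+y_i),\qquad \tilde s_i^l=w_is_i^l+(1-w_i)h_i^l\quad(l\ge1).
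\]
Then $\sum_l\tilde S^l$ is the matrix in the statement. The two row constraints in \eqref{eq:K} hold by \eqref{eq:rowok} and convexity. For $l\ge1$ and a unit vector $u$, convexity of the square and \eqref{eq:het} give
\[
\|\tilde S^lu\|^2\le\sum_{i=1}^mw_i\ip{s_i^l}{u}^2+\sum_{i\in\R}\ip{h_i^l}{u}^2
\le m\Lambda^2u^\top D_lu+m\sigma^2\|(I-D_l)u\|^2\le m\Lambda^2 .
\]
The last step uses $(I-D_l)^2\preceq I-D_l$ and $\sigma\le\Lambda$. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:convex}}
For the weights of Proposition \ref{prop}, write $v_i=1-w_i$ and $V=\sum_iv_i=m-W$. Sums weighted by $v_i$ run over $\R$. The bound on $W$ and $q\le(1-\gamma)m/2$ imply
\begin{equation}\label{eq:WV}
W\le2q,\qquad\sum_{i\in\R}w_i\le\gamma q,\qquad W\le(1-\gamma)V,\qquad V\ge m/2 .
\end{equation}

\begin{lemma}\label{lem:force}
In the setting of Proposition \ref{prop}, let $\varphi=\frac1V\big\|\sum_{i=1}^mw_ig_i-\sum_{i\in\R}w_ih_i\big\|$. Then
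\[
\varphi\le\la-\sigma-\frac{\gamma\la}2\qquad\text{and}\qquad\varphi\le C\gamma^{-3/2}\Er .
\]
\end{lemma}

\begin{proof}
Since $\|w\|^2\le W$, the constraints \eqref{eq:K} and \eqref{eq:het} give
\begin{equation}\label{eq:Phi}
V\varphi\le W\la+\sum_{l=1}^L\min\{W\rho_l,\Lambda\sqrt{Wm}\}+\min\{W\zeta,\sigma\sqrt{Wm}\}.
\end{equation}
By \eqref{eq:WV}, $\varphi\le(1-\gamma)\la+\sqrt2(L\Lambda+\sigma)$. As $\sigma\le\Lambda/4$, we have $\sigma+\sqrt2(L\Lambda+\sigma)\le\frac52L\Lambda=\gamma\la/2$. This proves the first bound.

Let $\Theta=\sum_{l=1}^L\min\{2^l\sqrt\ep,1\}$, so that $\Theta\ge L\sqrt\ep$. Because $W\le2\ep m$, the sum in \eqref{eq:Phi} is at most $2m\Lambda\sqrt\ep\,\Theta$. The last term is at most the term $l=L$ of that sum. The first term is at most $10m\Lambda\sqrt\ep\,\Theta/\gamma$. Hence $\varphi\le112\gamma^{-3/2}\sigma\sqrt\ep\,\Theta$. Finally, $\min\{x,1\}\le3\ln\frac{1+2x}{1+x}$ for $x\ge0$, and telescoping gives
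\[
\Theta\le3\ln(1+2^{L+1}\sqrt\ep)\le24\ln(1+\sqrt\ep\,\zeta/\sigma).\qedhere
\]
\end{proof}

The next lemma allows errors in the optimality conditions, so that it also applies to the algorithm.

\begin{lemma}\label{lem:master}
Suppose that Assumption \ref{a2} holds. Let $G\in\K$ have $\sum_ig_i=0$. Let $U\in\Rb^{m\times d}$, $x_0\in\Rb^d$, $\nu>0$, $\eta\ge0$ and real numbers $c_1,\dots,c_m\le\eta$ satisfy
\begin{align}
\ip{G-G'}{U-\one x_0^\top}+\textstyle\sum_{i=1}^mc_i&\ge0&&\text{for all }G'\in\K,\label{eq:h1}\\
\ip{g_i-h_i}{u_i-x^*}+c_i&\le-\nu\|u_i-x^*\|^2+\eta&&\text{for all }i\in\R.\label{eq:h2}
\end{align}
Take $w$ and $\varphi$ for this $G$, and put $e^2=\frac1V\sum_iv_i\|u_i-x^*\|^2$. Then
\[
e\le\frac\varphi\nu+\sqrt{\frac{2\eta}\nu},\qquad
\|x_0-x^*\|\le\frac{2\varphi}{\gamma\nu}+\sqrt{\frac{2\eta}\nu}+\frac{4\eta}{\gamma\la}.
\]
\end{lemma}

\begin{proof}
Let $a=\frac1V\sum_iv_i\|u_i-x_0\|$, so that $\|x_0-x^*\|\le a+e$. Let $G'$ be the matrix of Proposition \ref{prop}, with $y_i$ of length $\la-\sigma$ pointing along $u_i-x_0$. The rows of $G-G'$ are $v_i(g_i-h_i-y_i)$ on $\R$ and zero on $\B$. By \eqref{eq:h1} and then \eqref{eq:h2},
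\begin{align*}
(\la-\sigma)Va&\le\sum_iv_i\ip{g_i-h_i}{u_i-x_0}+\sum_iv_ic_i+\sum_iw_ic_i\\
&\le-\nu Ve^2+m\eta-\Big\langle\sum_iv_i(g_i-h_i),\,x_0-x^*\Big\rangle .
\end{align*}
Since $\sum_{i=1}^mg_i=0$ and $\sum_{i\in\R}h_i=0$, the vector $\sum_iv_i(g_i-h_i)$ has length $V\varphi$. Dividing by $V\ge m/2$ and using the first bound of Lemma \ref{lem:force}, we obtain
\[
\frac{\gamma\la}2a+\nu e^2\le\varphi e+2\eta .
\]
This gives the bound on $e$. As $\varphi e-\nu e^2\le\varphi^2/(4\nu)$ and $\varphi\le\la$, it also gives $a\le\varphi/(2\gamma\nu)+4\eta/(\gamma\la)$. Adding the two bounds finishes the proof.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:main}.}
Take $G$ from \eqref{eq:kkt}, $U=\hat X$, $x_0=\hat x_0$, $\nu=\mu$ and $c_i=\eta=0$. Then \eqref{eq:h1} holds because $G$ is a subgradient, and \eqref{eq:h2} holds by strong convexity. Lemmas \ref{lem:master} and \ref{lem:force} bound $\|\hat x_0-x^*\|$. Let $\R'=\{i\in\R:w_i\le1/2\}$. By \eqref{eq:WV}, it omits at most $2\gamma q$ regular workers. Also, $\frac1m\sum_{i\in\R'}\|\hat x_i-x^*\|^2\le2e^2\le2\varphi^2/\mu^2$. \qed

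\medskip\noindent\textit{Proof of Theorem \ref{thm:convex}.}
Apply Proposition \ref{prop} to $G$ from \eqref{eq:kkt} and $h_i=-\nabla f_i(\hat x_0)$, with $y_i$ as above. The subgradient property and convexity of $f_i$ give
\[
(\la-\sigma)\sum_iv_i\|\hat x_i-\hat x_0\|\le\sum_iv_i\ip{g_i-h_i}{\hat x_i-\hat x_0}\le0 .
\]
Thus $\hat x_i=\hat x_0$ and $g_i=h_i$ whenever $w_i<1$. By \eqref{eq:WV}, at most $\gamma q$ regular workers have $w_i=1$. It follows that
\[
\sum_{i\in\R}h_i=\sum_iv_ig_i+\sum_{i\in\R}w_ih_i=-\sum_{i=1}^mw_ig_i+\sum_{i\in\R}w_ih_i .
\]
This vector has length $V\varphi$, and Lemma \ref{lem:force} applies. \qed

\section{Proof of Theorem \ref{thm:alg}}
Every row of a matrix in $\K$ has length at most $\la+(\sum_l\rho_l^2)^{1/2}\le\la+5\zeta\le\Gamma$. Strong convexity and $\|\nabla f_i\|\le\Gamma$ show that $\X$ has diameter at most $2\Gamma/\mu$. Hence one step of \eqref{eq:cov} adds at most $4\Gamma^2/\mu\le\tau$, and it adds nothing once the worker is frozen. Therefore
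\begin{equation}\label{eq:2tau}
C_i^T\le2\tau\quad\text{for every worker }i.
\end{equation}

\noindent\textbf{Step 1: estimates for a regular worker.}
Fix $i\in\R$ and drop the index. Let $n^t=\nabla F(x^t,\xi^t)-\nabla f(x^t)$. These are martingale differences of length at most $2\Gamma$. With $\alpha_t=2/(\mu t)$, nonexpansiveness of the projection gives, for every $u\in\X$,
\[
\ip{\nabla f(x^t)+n^t+g^t}{x^t-u}\le\frac{\|x^t-u\|^2-\|x^{t+1}-u\|^2}{2\alpha_t}+2\alpha_t\Gamma^2 .
\]
We sum this and use $\sum_{t\le T}1/t\le\iota$. For all $k\le T$ and $u\in\X$,
\begin{equation}\label{eq:sgd}
\sum_{t\le k}\ip{\nabla f(x^t)+n^t+g^t}{x^t-u}\le\frac\mu4\sum_{t\le k}\|x^t-u\|^2+\frac{4\Gamma^2\iota}\mu .
\end{equation}

Let $(b^t)$ be a predictable sequence of vectors and let $\kappa=\mu/(8\Gamma^2)$. By Hoeffding's lemma, the process $\exp\sum_{t\le k}(-\kappa\ip{n^t}{b^t}-2\kappa^2\Gamma^2\|b^t\|^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$,
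\begin{equation}\label{eq:ville}
-\sum_{t\le k}\ip{n^t}{b^t}\le\frac\mu4\sum_{t\le k}\|b^t\|^2+\frac{8\Gamma^2\iota}\mu\qquad\text{for all }k.
\end{equation}
We use this for $b^t=x^t-x^*$ and for $b^t=\frac{t-1}t(x^t-\bar x^{t-1})$.

By \cite[Theorem 3.5]{pinelis}, a sum of $k$ Euclidean martingale differences of length at most $M$ has length at least $s$ with probability at most $2\exp(-s^2/(2kM^2))$. So for each $k$, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:pin}
\|\bar n^k\|^2\le8\Gamma^2\iota/k .
\end{equation}
These events hold for all regular workers and all $k\le T$ except with probability at most $m(2T+2)e^{-\iota}\le\beta$. We assume that they hold.

\medskip\noindent\textbf{Step 2: no regular worker is frozen.}
Suppose that $u^t=x^t$ for $t\le k$. Put $Q=\sum_{t\le k}\|x^t-\bar x^k\|^2$ and $b^t=\frac{t-1}t(x^t-\bar x^{t-1})$, with $b^1=0$. The identity \eqref{eq:cov} is valid for any two sequences. It shows that $\sum_{t\le k}\|b^t\|^2\le Q$ and that $\sum_{t\le k}\ip{n^t}{x^t-\bar x^k}=\sum_{t\le k}\ip{n^t-\bar n^{t-1}}{b^t}$. By \eqref{eq:ville}, Young's inequality and \eqref{eq:pin},
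\[
-\sum_{t\le k}\ip{n^t}{x^t-\bar x^k}\le\frac\mu4Q+\frac{8\Gamma^2\iota}\mu+\frac\mu2Q+\frac{4\Gamma^2\iota^2}\mu .
\]
Strong convexity gives $\sum_{t\le k}\ip{\nabla f(x^t)}{x^t-\bar x^k}=\sum_{t\le k}\ip{\nabla f(x^t)-\nabla f(\bar x^k)}{x^t-\bar x^k}\ge\mu Q$. Insert both estimates in \eqref{eq:sgd} with $u=\bar x^k$. The terms in $Q$ cancel, leaving $C^k\le\Gamma^2(12\iota+4\iota^2)/\mu\le\tau$. By induction, $u^t=x^t$ for all $t\le T$.

\medskip\noindent\textbf{Step 3: averaging.}
We apply Lemma \ref{lem:master} to $\bar G^T\in\K$, $\bar U^T$ and $\bar x_0^T$, with $c_i=C_i^T/T$, $\eta=2\tau/T$ and $\nu=\mu/2$. By \eqref{eq:2tau}, $c_i\le\eta$.

For $G'\in\K$, we have $\ip{G^t-G'}{U^t-\one(x_0^t)^\top}\ge0$ at each time. The rows of $G^t$ sum to zero, and $\frac1T\sum_t\ip{G^t}{U^t}=\ip{\bar G^T}{\bar U^T}+\sum_ic_i$. Averaging over $t$ thus gives \eqref{eq:h1}.

For a regular worker, $\ip{\nabla f(x^t)+h}{x^t-x^*}\ge\mu\|x^t-x^*\|^2$. So \eqref{eq:sgd} with $u=x^*$ and \eqref{eq:ville} yield
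\[
T\ip{\bar g^T-h}{\bar x^T-x^*}+C^T=\sum_{t\le T}\ip{g^t-h}{x^t-x^*}\le-\frac\mu2\sum_{t\le T}\|x^t-x^*\|^2+\tau .
\]
Jensen's inequality now gives \eqref{eq:h2}. Lemmas \ref{lem:master} and \ref{lem:force} complete the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}
Rescaling the variable and the objective preserves the classes of regularizers, so we may take $\mu=1/2$ and $\sigma=2$. Call an instance \emph{basic} if it has at most $q/2$ Byzantine workers and
\[
f_i(x)=\tfrac12\|x-x^*-h_i\|^2,\qquad\sum_{i\in\R}h_i=0,\qquad\sum_{i\in\R}h_ih_i^\top\preceq mI,\qquad\|h_i\|\le\sqrt d .
\]
Call a matrix $G$ \emph{attainable} if $\Psi-\ip G\cdot$ is bounded below. Every subgradient of $\Psi$ is attainable. We need three lemmas. The first says that Byzantine workers can retain attainable forces while the regular workers receive new costs.

\begin{lemma}\label{lem:keep}
Let $G$ be attainable, let $\eta>0$, and fix the Byzantine set and the costs of a basic instance. There are reports and an attainable $G'$ such that $\|g_j'-g_j\|\le\eta$ for $j\in\B$ and $g_i'=h_i-(\hat x_i-x^*)$ for $i\in\R$.
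\end{lemma}

\begin{proof}
The function $\sum_{i\in\R}f_i(x_i)+\Psi(X)+\sum_{j\in\B}(\eta\|x_j\|-\ip{g_j}{x_j})$ is coercive in $X$, because $G$ is attainable. Take a minimizer and use its rows in $\B$ as the reports. The minimizer is then $\hat X$, and its optimality condition provides $G'\in\partial\Psi(\hat X)$ as required.
\end{proof}

\begin{lemma}\label{lem:drag}
Suppose that $\frac1m\sum_{i\in\R}\|\hat x_i-x^*\|^2\le\delta^2$ in every basic instance with all $h_i=0$. Then $\|\sum_{j\in S}g_j\|\le2m\delta$ for every attainable $G$ and every set $S$ of at most $q/2$ workers.
\end{lemma}

\begin{proof}
If $G$ is attainable and $G'\in\partial\Psi(X)$, then
\begin{equation}\label{eq:rec}
\ip{G'}X\ge\Psi(X)-\Psi(0)\ge\ip GX-M_G ,
\end{equation}
where $M_G$ does not depend on $X$. Fix a unit vector $u$. In both instances below, all $h_i$ vanish and $G^t\in\partial\Psi(\hat X)$ is a subgradient with $g_i^t=x^*-\hat x_i$ on $\R$. By hypothesis, these rows stay bounded as $t\to\infty$, and their sum has length at most $m\delta$.

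First take $\B=\emptyset$ and $x^*=tu$. Dividing \eqref{eq:rec} by $t$ and letting $t\to\infty$ gives $\sum_{i=1}^m\ip{g_i}u\le m\delta$ for every attainable $G$.

Next take $\B=S$, $x^*=0$ and $z_j=tu$. Now \eqref{eq:rec} gives $\sum_{j\in S}\ip{g_j}u\le\sum_{j\in S}\ip{g_j^t}u+O(1/t)$. The first part applies to the attainable matrix $G^t$ and shows that $\sum_{j\in S}\ip{g_j^t}u\le2m\delta$.
\end{proof}

\begin{lemma}\label{lem:near}
Let $\delta>\err_0(\Psi)+\sqrt{2\ep}$. In every basic instance, at least $q/2$ regular workers have $\|\hat x_i-x^*\|\le\delta$.
\end{lemma}

\begin{proof}
Suppose that there are fewer. Make them Byzantine, and let them report their models $\hat x_i$. There are now at most $q$ Byzantine workers, and $\hat X$ is unchanged. Let $\bar h$ be the mean of $h_i$ over the remaining regular workers. Their sum is minus the sum over the removed workers, so $\|\bar h\|\le\sqrt{qm/2}\,/(m/2)=\sqrt{2\ep}$. Each remaining worker therefore has $e_i:=\hat x_i-x^*-\bar h$ of length greater than $\delta':=\delta-\sqrt{2\ep}$.

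Let $\|s\|=\delta'$. Put $a_i=e_i-s$ and $b_i=(e_i+s)/2$, so that $\ip{a_i}{b_i}>0$. The matrix $H_i=\frac12I+b_ib_i^\top/\ip{a_i}{b_i}$ satisfies $H_i\succeq\frac12I$ and $H_ia_i=e_i$. Give worker $i$ the quadratic cost with gradient
\[
H_i(x-x^*-\bar h-s)-(h_i-\bar h).
\]
The sum of these costs is minimized at $x^*+\bar h+s$, and Assumption \ref{a2} holds there with $\sigma=2$ and $\zeta=2\sqrt d$. The gradient at $\hat x_i$ is $\hat x_i-x^*-h_i$, as before, so the solution is still $\hat X$. The choices $s$ and $-s$ give two instances with the same $\hat X$ and with optima at distance $2\delta'$. Hence $\err_0(\Psi)\ge\delta'$, a contradiction.
\end{proof}

We now prove the theorem. Let $\Psi$ be symmetric, which includes the separable case. We may assume that $\err_0(\Psi)$ is finite. Fix $\delta>\err_0(\Psi)+\sqrt{2\ep}$, and call a regular worker \emph{close} if $\|\hat x_i-x^*\|\le\delta$. When all $h_i$ vanish, symmetry and uniqueness make the regular models equal. By Lemma \ref{lem:near} they are all close, so Lemma \ref{lem:drag} applies.

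\medskip\noindent\textbf{Part (a).}
Take $\B=\emptyset$. Assign each of the $2d$ signed coordinate vectors of length $\sqrt d$, as $h_i$, to $\lfloor m/(2d)\rfloor$ workers. The others, fewer than $2d$, get $h_i=0$. This instance is basic. Since $q/2>2d$, some worker with $h_i\ne0$ is close. Its row $g$ in a subgradient of $\Psi$ has $\|g\|\ge\sqrt d-\delta$.

Evaluating $\Psi$ on matrices supported on this row gives $\psi(x)\ge\ip gx-M$ for a constant $M$. As $\psi$ is even, $\psi(x)\ge|\ip gx|-M$. Consequently, the matrix with $\lfloor q/2\rfloor$ rows equal to $g$, equally many equal to $-g$, and the rest zero is attainable. Lemma \ref{lem:drag} gives $(q/3)(\sqrt d-\delta)\le2m\delta$, so $\delta\ge\ep\sqrt d/7$. Thus $\err_0(\Psi)\ge\ep\sqrt d/7-\sqrt{2\ep}$, which proves (a) for large $d$.

\medskip\noindent\textbf{Part (b).}
Let $n$ be the largest power of two with $n^n\le d$. Then $n\ge c\log d/\log\log d$. Put $k=\lfloor q/(4n)\rfloor\ge q/(8n)$, and fix $\eta>0$. For $t=0,\dots,n$, we construct a set $I_t$ of $n^{n-t}$ coordinates, a set $\B_t$ of $tk$ workers, and an attainable $G^t$ with the following property. For each $j\in\B_t$, the row $g_j^t$ is within $\delta+t\eta$ of a vector whose entries on $I_t$ all equal $\pm\sqrt n$.

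For $t=0$, take any $n^n$ coordinates and any subgradient. Given stage $t-1$, split $I_{t-1}$ into $n$ blocks of size $p=n^{n-t}$. As $p$ is a power of two, there is a $p\times p$ Hadamard matrix. On each block, place its $p$ rows multiplied by $\sqrt n$, together with their negatives. This gives $2np\le2d$ vectors of length $\sqrt{np}\le\sqrt d$. They sum to zero, and their outer products sum to $2np$ times the projection onto the coordinates $I_{t-1}$.

Assign each vector, as $h_i$, to $\lfloor(m-|\B_{t-1}|)/(2np)\rfloor$ workers outside $\B_{t-1}$. Give $h_i=0$ to the remaining ones, which number fewer than $2d$. These are the costs of a basic instance with Byzantine set $\B_{t-1}$. Lemma \ref{lem:keep}, applied to $G^{t-1}$, provides the reports and $G^t$. By Lemma \ref{lem:near}, at least $q/2-2d\ge q/4$ workers with $h_i\ne0$ are close. Some block therefore has $k$ close workers, and each of them has $\|g_i^t-h_i\|\le\delta$. Let $I_t$ be this block, and add these $k$ workers to $\B_{t-1}$. This completes stage $t$.

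The set $I_n$ is a single coordinate, and $q/8\le|\B_n|\le q/4$. At least $q/16$ workers of $\B_n$ have vectors with the same sign in this coordinate. Lemma \ref{lem:drag} gives $(q/16)(\sqrt n-\delta-n\eta)\le2m\delta$. Letting $\eta\to0$, we get $\delta\ge\ep\sqrt n/33$. Thus $\err_0(\Psi)\ge\ep\sqrt n/33-\sqrt{2\ep}$, which proves (b) for large $d$. \qed

\section{Proof of Theorem \ref{thm:all}}
\noindent\textbf{Step 1: upper bound.}
Let $\Psi$ be the support function of
\[
\K'=\Big\{G:\ \sum_ig_i=0,\quad\max_i\|g_i\|\le2\zeta,\quad G^\top G\preceq m\sigma\zeta I\Big\}.
\]
Consider an instance with $r\ge2m/3$ regular workers. Take $G\in\partial\Psi(\hat X)$ with $g_i=-\nabla f_i(\hat x_i)$ on $\R$, and put
\[
b=\frac1r\sum_{i\in\R}g_i=-\frac1r\sum_{j\in\B}g_j,\qquad
D=\frac1{m\sigma\zeta}\Big(\sum_{j\in\B}g_jg_j^\top+r\,bb^\top\Big).
\]
Since $r\,bb^\top\preceq\sum_{i\in\R}g_ig_i^\top$, we have $0\preceq D\preceq I$. The row constraint gives $\|b\|\le2\zeta q/r\le\zeta$ and $\tr D\le6\ep\zeta/\sigma$. The spectral constraint gives $r\|b\|^2\le qm\sigma\zeta/r\le2q\sigma\zeta$.

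Define $g_j'=g_j$ on $\B$ and $g_i'=b+(I-D)h_i$ on $\R$. These rows sum to zero and have length at most $2\zeta$. Since $\sum_{i\in\R}h_i=0$,
\[
G'^\top G'\preceq m\sigma\zeta D+m\sigma^2(I-D)^2\preceq m\sigma\zeta I .
\]
So $G'\in\K'$. The rows of $G-G'$ vanish on $\B$ and sum to zero, and therefore
\[
0\le\ip{G-G'}{\hat X}=\sum_{i\in\R}\ip{g_i-g_i'}{\hat x_i-x^*}
\le\sum_{i\in\R}\Big(\ip{Dh_i-b}{\hat x_i-x^*}-\mu\|\hat x_i-x^*\|^2\Big).
\]
By the Cauchy--Schwarz inequality,
\[
\mu^2\sum_{i\in\R}\|\hat x_i-x^*\|^2\le\sum_{i\in\R}\|Dh_i-b\|^2\le m\sigma^2\tr D+r\|b\|^2\le8\ep m\sigma\zeta .
\]
With $\zeta=\sigma\sqrt d$, this is the upper bound.

\medskip\noindent\textbf{Step 2: lower bound.}
Use the normalization and the basic instances of the previous section. Lemmas \ref{lem:keep} and \ref{lem:drag} do not need symmetry. Put $\delta=\max\{1,\err_{\rm all}(\Psi)\}$, which we may assume finite. Let $p=\lceil32\delta^2\rceil\le33\delta^2$ and $k=\lfloor m/(4d)\rfloor\ge m/(8d)$. We claim that $\delta^2\ge\ep\sqrt d/216$. This is clear if $p>\ep d$. So assume that $p\le\ep d$, and hence $pk\le q/4$.

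Let $\mathbf e_1,\dots,\mathbf e_p$ be coordinate vectors. Start from $\B=\emptyset$ and any subgradient, and repeat the following step. Assign each of the vectors $\pm\sqrt d\,\mathbf e_a$, $a\le p$, as $h_i$ to $k$ regular workers, and give $h_i=0$ to the rest. These costs are basic. Apply Lemma \ref{lem:keep} to the current attainable matrix. Let $A$ be the set of the $pk$ workers with $h_i=+\sqrt d\,\mathbf e_{a(i)}$. Since $\sum_{i\in\R}\|\hat x_i-x^*\|^2\le m\delta^2$ and $pkd\ge4m\delta^2$, the new matrix satisfies
\[
\sum_{i\in A}\ip{g_i}{\mathbf e_{a(i)}}\ge pk\sqrt d-\delta\sqrt{pkm}\ge\tfrac12|A|\sqrt d .
\]
Add $A$ to $\B$, and stop as soon as $|\B|\ge q/4$. Then $|\B|\le q/2$. If $\eta$ in Lemma \ref{lem:keep} is small enough, the final attainable matrix has $\sum_{j\in\B}\ip{g_j}{\mathbf e_{a(j)}}\ge q\sqrt d/9$.

Draw independent uniform signs $\chi_1,\dots,\chi_p$. Put $u=p^{-1/2}\sum_a\chi_a\mathbf e_a$ and $S=\{j\in\B:\chi_{a(j)}=1\}$. By Lemma \ref{lem:drag},
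\[
2m\delta\ge\E\sum_{j\in S}\ip{g_j}u=\frac1{2\sqrt p}\sum_{j\in\B}\ip{g_j}{\mathbf e_{a(j)}}\ge\frac{q\sqrt d}{108\,\delta}.
\]
This proves the claim. Since $\ep\sqrt d>216$, we have $\delta>1$. Hence $\err_{\rm all}(\Psi)=\delta\ge(\ep\sqrt d/216)^{1/2}$, and undoing the normalization gives the lower bound. \qed

\end{document}
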